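# Dynamic trace estimation in hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study trace estimation for a slowly varying sequence of $m$ matrices, where one query multiplies a vector by a linear combination of the matrices. If the sequence has path length $P$ in Frobenius norm, the algorithm of Gokhale et al. (2026) attains accuracy $\epsilon$ with $\tilde O(m+P/\epsilon^2)$ queries and reports each estimate immediately. We ask whether waiting makes the estimates cheaper. For general matrices it does not. For symmetric matrices it does: with hindsight, $\tilde O(m+P^{0.81}/\epsilon^2+P/\epsilon^{1.62})$ queries always suffice. For every $\eta>0$, the leading term falls to $P^\eta/\epsilon^2$ once $1/\epsilon$ is quasi-polynomial in $P$. At higher accuracy it falls to $1/\epsilon^2$, the cost of a single trace. The reason is that Hutchinson's estimator can be mass-produced: as $k\to\infty$, its values on $d$ symmetric matrices and $k$ probes can be computed exactly from $(1+o(1))k$ queries instead of $dk$. We also find the optimal trade-off between delay and cost at high accuracy, and give two applications that use only ordinary matrix-vector products.

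## 1 Introduction

Dynamic trace estimation asks for the traces of matrices $A_1,\dots,A_m$ that change slowly and can be accessed only through matrix-vector products (MVPs). Gokhale et al. (2026) formulate it so that a query may be addressed to any linear combination of the matrices seen so far, at a flat price. Their algorithm combines two consecutive matrices and spends about $1/\epsilon^2$ queries per unit of path length.

This rate looks unavoidable. A path of length $P$ can visit $\Omega(P)$ independent random matrices, and each of their traces needs $\Omega(1/\epsilon^2)$ queries. However, a query to a linear combination involves many of these matrices at once, and many uses of the estimates, such as diagnosing a finished training run, can wait until all the matrices are available. So we ask: *in hindsight, can one query serve many traces?*

We show that it can when the matrices are symmetric, as Hessians, Laplacians and covariance matrices are. Our contributions are as follows.

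1. **Mass production:** We compute all the quadratic forms $g_u^\top B_hg_u$ of $d$ arbitrary symmetric matrices on $k$ arbitrary vectors with far fewer than $dk$ queries (Theorem 1). The matrices need not be close or otherwise related.
2. **Beating path length:** This improves the leading term of the path-length bound by a polynomial factor in $\min\{P,1/\epsilon\}$, and removes its dependence on $P$ when $\epsilon$ is small (Theorem 2).
3. **Optimality:** The saving disappears if we give up symmetry, delay, long linear combinations or vector-valued answers (Theorem 3). At high accuracy, the optimal cost is inversely proportional to the permitted delay (Corollary 4).
4. **Ordinary products:** Along a generic trajectory in a fixed linear family, one MVP per step yields almost one Hutchinson sample per step for *every* matrix in the family (Corollary 5).

**Related Work.** Dharangutte and Musco (2021) introduced dynamic trace estimation. Woodruff et al. (2022) gave a binary-tree algorithm and lower bounds that make the linear rate optimal for online estimation. We use a version of their tree, and our lower bounds follow their use of Gaussian matrices. For parameter-dependent matrices, Matti et al. (2025) share probes across parameter values and reuse products through polynomial approximation. Symmetry is known to halve the cost of polynomial trace estimators (Hallman, 2021). Access to the transpose gives larger savings in other MVP problems (Amsel et al., 2025; Halikias et al., 2026). We know of no earlier saving for the traces of unrelated matrices.

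Our constructions borrow from two other areas. The divided differences in the example of Section 2 are those of the Loewner framework for model reduction (Mayo and Antoulas, 2007). The general schemes adapt two-server private information retrieval (PIR), with the two sides of a symmetric matrix acting as the servers. In particular, we use the derivative technique of Woodruff and Yekhanin (2005) and the cancellation of Dvir and Gopi (2016).

## 2 The delayed estimation problem

Let $A_1,\dots,A_m\in\mathbb R^{n\times n}$ be a fixed sequence with $\|A_i\|_F\le1$, and put $A_0=0$. We are given step size bounds $\alpha_i\ge\|A_i-A_{i-1}\|_F$; Section 2.2 also treats unknown step sizes. Let $P\ge2$ be an integer with $P>\sum_i\alpha_i$.

A **query** chooses $c\in\mathbb R^m$ and $x\in\mathbb R^n$, receives $(\sum_ic_iA_i)x$, and costs one unit. Its **width** is the number of nonzero $c_i$. An algorithm has **delay** $D$ if it outputs its estimate $\tilde T_i$ before making any query that involves an $A_j$ with $j>i+D$. It is **offline** if its delay is unrestricted.

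For $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$, an algorithm is **$(\epsilon,\delta)$-accurate** if $\mathbb P[|\tilde T_i-\operatorname{tr}A_i|>\epsilon]\le\delta$ for each $i$. Replacing $\delta$ by $\delta/m$ makes all estimates accurate simultaneously. Logarithms are in base two unless written $\ln$.

The flat price is appropriate when $A_i=A(\theta_i)$ for a black box that is linear in a parameter we can set, such as the weights of a loss or the coefficients of a differential operator. If a query instead costs its width, Theorem 3(ii) shows that the path-length bound remains optimal in the worst case.

For independent Rademacher probes $g_1,\dots,g_k$, Hutchinson's (1989) estimator is $H_k(B)=\frac1k\sum_ug_u^\top Bg_u$. To see how symmetry helps to evaluate it, take two symmetric matrices and make the $k+1$ queries
$$y_u=(B_1+uB_2)g_u\quad(u=1,\dots,k),\qquad y_0=B_2(g_1+\dots+g_k).$$
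Symmetry gives $g_v^\top y_u-g_u^\top y_v=(u-v)\,g_u^\top B_2g_v$, so we know $g_u^\top B_2g_v$ whenever $u\ne v$. Subtracting these terms from $g_u^\top y_0$ leaves $g_u^\top B_2g_u$, and then $g_u^\top y_u$ reveals $g_u^\top B_1g_u$. The second matrix has cost one extra query. The next definition captures such identities.

**Definition 1 (Batch Scheme).** A $(d,k)$-scheme of cost $T$ is a list of pairs $(c_t,b_t)\in\mathbb R^d\times\mathbb R^k$, $t\in[T]$, with the following property. For symmetric $B_1,\dots,B_d\in\mathbb R^{n\times n}$ and vectors $g_1,\dots,g_k\in\mathbb R^n$, set
$$y_t=\Big(\sum_hc_{th}B_h\Big)\Big(\sum_ub_{tu}g_u\Big).$$
Then each $g_u^\top B_hg_u$ is a linear combination of the numbers $g_v^\top y_t$, with coefficients independent of $n$, the matrices and the vectors. We write $Q(d,k)$ for the least cost of a $(d,k)$-scheme, with $Q(d,0)=0$.

Clearly $Q(d,k)\le dk$, and $Q$ is subadditive in each argument. Splitting into groups and padding with zeros gives
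$$Q(d,k)\le\lceil d/d_0\rceil\,\lceil k/k_0\rceil\,Q(d_0,k_0).\tag{1}$$

**Table 1:** Worst-case query cost for constant $\delta$, omitting an additive $O(m)$ from the upper bounds. The upper bounds in the first two rows are attained online by Gokhale et al. (2026).

| Matrices | Delay | Accuracy | Cost |
|---|---|---|---|
| general | any | any | $\Theta(P/\epsilon^2)$ |
| symmetric | none | any | $\Theta(P/\epsilon^2)$ |
| symmetric | offline | any | $O(P^{0.81}/\epsilon^2+P/\epsilon^{1.62})$ |
| symmetric | offline | $1/\epsilon\ge\mathrm{poly}_\eta(P)$ | $O_\eta(P^{1/2+\eta}/\epsilon^2)$ |
| symmetric | offline | $1/\epsilon\ge2^{\mathrm{poly}_\eta(\log P)}$ | $O_\eta(P^\eta/\epsilon^2)$ |
| symmetric | offline | $1/\epsilon\ge4^P$ | $\Theta(1/\epsilon^2)$ |

### 2.1 Mass production of quadratic forms

**Theorem 1 (Batch Query Complexity).** *There are an absolute constant $C$ and, for each $\eta>0$, a constant $C_\eta$ such that for all $d\ge2$:*

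- *(a) $Q(d,k)\le C(d^{0.81}k+dk^{0.81})$ for every $k$;*
- *(b) $Q(d,k)\le C_\eta d^{1/2+\eta}k$ if $k\ge d^{C_\eta}$;*
- *(c) $Q(d,k)\le C_\eta d^\eta k$ if $\log k\ge C_\eta(\log d)^{C_\eta}$;*
- *(d) $Q(d,k)\le4k$ if $k\ge4^d$. Moreover, $Q(d,k)\le(1+o(1))k$ as $k\to\infty$ with $d$ fixed.*

For example, taking coordinate vectors as probes in (a) gives the exact diagonals of $N$ symmetric $N\times N$ matrices from $O(N^{1.81})$ queries.

We use two constructions. The first packs the matrices into a polynomial $B(z)$ and the probes into a polynomial $x(z)$. If $x$ has high degree, the product $f=Bx$ has few more coefficients than $x$, so it is cheap to interpolate. For symmetric $B$, the product rule gives
$$x^\top(\partial B)x=x^\top\partial f-f^\top\partial x,$$
and the right side needs no further queries, whichever direction we differentiate in. The next lemma extends this to higher derivatives.

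**Lemma 1 (Interpolation Scheme).** *Let $N_i=\binom{p+i-1}{i}$ be the dimension of the space of forms of degree $i$ in $p$ variables. For integers $a,b,j\ge0$,*
$$Q(N_{a+b+1},N_j)\le N_aN_{j+b+1}+N_bN_j.\tag{2}$$
*In addition,*
$$Q(p,N_j)\le N_{j+1}=\Big(1+\frac{p-1}{j+1}\Big)N_j.\tag{3}$$

*Proof.* Call $N_i$ points of $\mathbb R^p$ *unisolvent for degree $i$* if a form of degree $i$ is determined by its values there. Such points exist because point evaluations span the dual space. Unisolvence is the nonvanishing of a determinant, so almost every choice of points has it.

Let $r=a+b+1$. Attach the matrices to the $N_r$ monomials of degree $r$ to obtain $B(z)=\sum_hz^{\mu_h}B_h$. Choose points $z_1,\dots,z_{N_j}$ unisolvent for degree $j$, and let $x(z)$ be the vector-valued form of degree $j$ with $x(z_u)=g_u$. Its coefficients are fixed linear combinations of the probes. We make two groups of queries.

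1. For each multi-index $\beta$ with $|\beta|=a$, query $(\partial^\beta B)(z)\,x(z)$ at points unisolvent for degree $j+b+1$. This product is a form of that degree, so we learn all its coefficients.
2. For each $\beta$ with $|\beta|=b$ and each $u$, query $(\partial^\beta B)(z_u)\,g_u$.

The number of queries is the right side of (2). By Euler's identity
$$(r-|\beta|)\,\partial^\beta B=\sum_lz_l\,\partial_l\partial^\beta B,$$
the first group determines its products for all $|\beta|\le a$, and the second for all $|\beta|\le b$.

Fix $u$ and $\xi\in\mathbb R^p$, and let
$$\phi(s,t)=g_u^\top B(z_u+s\xi)\,x(z_u+t\xi).$$
For $i\le a$, the first group determines the polynomial $t\mapsto(\partial_s^i\phi)(t,t)$. It therefore determines
$$(\partial_s+\partial_t)^{r-i}\partial_s^i\phi(0,0).\tag{4}$$
For $i\le b$, the second group determines
$$\partial_t^{r-i}\partial_s^i\phi(0,0)=\big((\partial_\xi^iB)(z_u)\,g_u\big)^\top(\partial_\xi^{r-i}x)(z_u).\tag{5}$$
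The equality in (5) is where symmetry is used.

Regard the operators in (4) and (5) as binary forms of degree $r$ in $X=\partial_s$ and $Y=\partial_t$. Those in (4) span the multiples of $(X+Y)^{b+1}$, a space of dimension $a+1$. Those in (5) span the multiples of $Y^{a+1}$, a space of dimension $b+1$. The two spaces meet only in zero because $a+b+2>r$. Together they span all $r+1$ dimensions, and in particular they span $X^r$.

We thus know $\partial_s^r\phi(0,0)=r!\,g_u^\top B(\xi)g_u$ for every $\xi$. The coefficients of this polynomial in $\xi$ give all the $g_u^\top B_hg_u$. Every step is linear with fixed coefficients, which proves (2).

For (3), take $a=b=0$. Choose $N_{j+1}$ points unisolvent for degree $j+1$ whose first $N_j$ are unisolvent for degree $j$; almost every choice works. The second group of queries is then contained in the first. ∎

Balancing $a$ and $b$ leads to about $\sqrt d$ queries per probe. To go below this, we return to the two-matrix example: learn the cross terms within a group of probes, then subtract them from one query to the group's sum.

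**Lemma 2 (Matching Scheme).** *Let $Z$ be a finite set with a subspace $U_z\subseteq\mathbb R^d$ of dimension at most $t$ for each $z\in Z$. Suppose that for each $h\in[d]$ there is a fixed-point-free involution $\sigma_h$ of $Z$ such that the coordinate vector $e_h$ lies in $U_z+U_{\sigma_h(z)}$ for all $z$. Then, with $r=\lceil\log d\rceil$,*
$$Q(d,|Z|^r)\le(rt+1)|Z|^r.$$

*Proof.* Write $B[c]=\sum_hc_hB_h$ and index the probes by $u\in Z^r$. For each $u$ and each $l\in[r]$, query $B[c]g_u$ for all $c$ in a basis of $U_{u_l}$. This takes at most $rt|Z|^r$ queries.

For each $h$, the sets $\prod_l\{u_l,\sigma_h(u_l)\}$ partition $Z^r$ into cubes of size $2^r\ge d$. For each such cube $S$, query $B_h\sum_{v\in S}g_v$. Over all $h$, this takes at most $|Z|^r$ more queries.

If $u\ne v$ lie in the same cube $S$ for $h$, then $v_l=\sigma_h(u_l)$ for some $l$. Write $e_h=c+c'$ with $c\in U_{u_l}$ and $c'\in U_{v_l}$. By symmetry,
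$$g_u^\top B_hg_v=g_v^\top(B[c]g_u)+g_u^\top(B[c']g_v),$$
which is known. Subtracting these terms from $g_u^\top B_h\sum_{v\in S}g_v$ leaves $g_u^\top B_hg_u$. ∎

The hypothesis of Lemma 2 describes a linear two-server PIR scheme over $\mathbb R$. The next lemma is a real version of the scheme of Dvir and Gopi (2016), built from polynomials in the style of Frankl and Wilson (1981). We include the proof because we need it in characteristic zero.

**Lemma 3.** *Let $q\ge2$ be a power of two, $K=2^q$, and $d=K^L$ with $L\ge1$. The hypothesis of Lemma 2 can be met with $t\le d^{2/q}$ and $\log|Z|\le(KL+1)^{q-1}+1$.*

*Proof.* Identify $[d]$ with $[K]^L$, and let $\Delta(i,h)$ be Hamming distance. For $S\subseteq[L]$, the $d\times d$ matrix $\mathbf 1[i_S=h_S]$ has rank at most $K^{|S|}$ over any field. A polynomial of degree at most $s$ in the indicators $\mathbf 1[i_l=h_l]$ therefore defines a matrix of rank at most
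$$\sum_{j\le s}\binom LjK^j\le\min\{2^LK^s,\ (KL+1)^s\}.$$
Define
$$V(i,h)=\prod_{c=1}^{\lfloor L/q\rfloor}\Big(1-\frac{\Delta(i,h)}{cq}\Big)\in\mathbb R,\qquad W(i,h)=1+\prod_{c=0}^{\log q-1}\Big(1+\binom{\Delta(i,h)}{2^c}\Big)\in\mathbb F_2.$$

The matrix $V$ has rank at most $2^LK^{L/q}=d^{2/q}$. It equals one on the diagonal and vanishes when $\Delta$ is a positive multiple of $q$.

By Lucas' theorem, $\binom\Delta{2^c}\bmod2$ is binary digit $c$ of $\Delta$. Hence $W(i,h)=0$ exactly when $q$ divides $\Delta(i,h)$. Each $\binom\Delta{2^c}$ is the elementary symmetric polynomial of degree $2^c$ in the indicators $\mathbf 1[i_l\ne h_l]$, so $W$ has degree at most $q-1$. We can thus write $W(i,h)=\langle u_i,v_h\rangle$ over $\mathbb F_2$ in dimension at most $(KL+1)^{q-1}$. Append a coordinate $0$ to every $u_i$ and $1$ to every $v_h$, so that $v_h\ne0$.

Let $Z$ be the resulting vector space over $\mathbb F_2$, and put $\sigma_h(z)=z+v_h$. Let $U_z$ be the column space of the real matrix with entries $(-1)^{\langle u_i,z\rangle}V(i,h)$, which has the same rank as $V$. Then $U_z+U_{\sigma_h(z)}$ contains the vector whose $i$th entry is
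$$(-1)^{\langle u_i,z\rangle}\big(1+(-1)^{W(i,h)}\big)V(i,h).$$
For $i\ne h$, one of the last two factors vanishes. The vector is therefore $\pm2e_h$. ∎

*Proof of Theorem 1.* **(a)** Apply (2) with $(p,a,b,j)=(20s+1,2s,5s,7s)$, and set $M_s=N_{7s}=\binom{27s}{7s}$. Since $N_{7s+1}\ge M_s$ and $N_{12s+1}\le3N_{12s}$,
$$Q(M_s,M_s)\le3N_{2s}N_{12s}+N_{5s}N_{7s}.$$
For fixed $x>0$, Stirling's formula gives $\ln N_{20sx}=20s\,\psi(x)+O(\ln s)$ as $s\to\infty$, where $\psi(x)=(1+x)\ln(1+x)-x\ln x$. Numerically,
$$\psi(0.1)+\psi(0.6)<1.3937,\qquad\psi(0.25)+\psi(0.35)<1.3981,\qquad1.81\,\psi(0.35)>1.3983.$$
Hence $Q(M_s,M_s)=O(M_s^{1.81})$. Also $M_0=1$ and the ratios $M_{s+1}/M_s$ are bounded. Using the largest $M_s\le\min\{d,k\}$ in (1) gives $Q(d,k)=O(dk/\min\{d,k\}^{0.19})$.

**(b)** Choose an integer $K\ge4$ with $12K\le(K/2)^{1+2\eta}$, and let $s$ be least with $(K/2)^{2s}\ge d$. Apply (2) with $p=Ks+1$, $a=b=s$ and $j=Ks$. Standard binomial estimates give
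$$N_{2s+1}\ge(K/2)^{2s}\ge d,\qquad N_s\le(e(K+1))^s,\qquad N_j\le4^{Ks}\le d^{O_\eta(1)}.$$
Since $N_{i+1}\le2N_i$ for $i\ge j$, the cost is at most
$$(2^{s+1}+1)N_sN_j\le3(12K)^sN_j\le3(K^2d)^{1/2+\eta}N_j.$$
Now use (1) for $k\ge N_j$.

**(c)** Choose a power of two $q\ge\max\{2,4/\eta\}$, and round $d$ up to a power of $2^q$. Lemmas 2 and 3 give a scheme on $k_0$ probes, where $\log k_0=O_\eta(\log^qd)$. Its cost is $O_\eta(k_0d^{\eta/2}\log d)$. Now use (1) for $k\ge k_0$.

**(d)** Use (3) with $p=d$. For $j=d-1$ we have $N_j\le4^d$ and $N_{j+1}\le2N_j$, so (1) gives the first claim. For every $j$, (1) gives $\limsup_kQ(d,k)/k\le1+\frac{d-1}{j+1}$. Let $j\to\infty$. ∎

### 2.2 Dynamic estimation with hindsight

We could apply Theorem 1 with $d=m$, but a slowly varying sequence may have $m\gg P$. We instead arrange the sequence in a tree according to distance travelled, and batch the differences on each level.

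Increase the $\alpha_i$ slightly, if needed, so that the sums $t_i=\sum_{j\le i}\alpha_j$ are strictly increasing and still below $P$. For $\ell\ge0$, let
$$\pi_\ell(i)=\min\{j\in[m]:\lfloor2^\ell t_j\rfloor=\lfloor2^\ell t_i\rfloor\}.$$
The **level** of $i$ is the least $\ell$ with $\pi_\ell(i)=i$. Its **parent** $\operatorname{par}(i)$ is $\pi_{\ell-1}(i)$ if this level is $\ell\ge1$, and is $0$ otherwise.

> **Algorithm 1: Batched tree estimation**
>
> **Input:** symmetric $A_1,\dots,A_m$, step sizes $\alpha_i$, accuracy $\epsilon$, failure probability $\delta$.
>
> 1. Set $\kappa=\lceil C_0\log(2/\delta)\rceil$ for a large absolute constant $C_0$.
> 2. For each nonempty level $\ell$:
>    - Set $j_\ell=\lfloor2^{-3\ell/2}/\epsilon^2\rfloor$ and draw $k_\ell=\kappa(1+j_\ell)$ fresh Rademacher probes.
>    - Use batch schemes to compute $\hat T_i=H_{k_\ell}(A_i-A_{\operatorname{par}(i)})$ for all $i$ of level $\ell$.
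> 3. Set $\tilde T_0=0$ and $\tilde T_i=\tilde T_{\operatorname{par}(i)}+\hat T_i$ for $i=1,\dots,m$.
>
> **Output:** $\tilde T_1,\dots,\tilde T_m$.

**Theorem 2 (Offline Query Complexity).** *On symmetric sequences, Algorithm 1 is $(\epsilon,\delta)$-accurate and makes $O((m+F)\log\frac1\delta)$ nonadaptive queries, where we may take*
$$F=\begin{cases}
P^{0.81}/\epsilon^2+P/\epsilon^{1.62}&\text{always},\\
C'_\eta P^{1/2+\eta}/\epsilon^2&\text{if }1/\epsilon\ge P^{C'_\eta},\\
C'_\eta P^\eta/\epsilon^2&\text{if }\log(1/\epsilon)\ge C'_\eta(\log P)^{C'_\eta},\\
1/\epsilon^2&\text{if }1/\epsilon\ge4^P.
\end{cases}$$
*Here $\eta>0$ is arbitrary and $C'_\eta$ depends only on $\eta$.*

For simultaneous accuracy, this gives $O((m+F)\log\frac m\delta)$. Gokhale et al. (2026, Corollary 3) obtain the same expression online with $P/\epsilon^2$ in place of $F$.

Unknown step sizes can be handled with their norm estimator. Using $O(m\log\frac m\delta)$ queries, it overestimates every step size by a factor between $1$ and $\sqrt3$, except with probability $\delta/2$ (their Section 2.2, with $\rho=1/2$). On that event, Theorem 2 applies with $2P$ in place of $P$.

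*Proof.* Let $i$ have level $\ell$. Then $\|A_i-A_{\operatorname{par}(i)}\|_F\le2^{1-\ell}$. For $\ell=0$ this follows from $\|A_i\|_F\le1$. For $\ell\ge1$, the numbers $t_i$ and $t_{\operatorname{par}(i)}$ lie in one interval of length $2^{1-\ell}$.

Parents have smaller indices and strictly smaller levels. The error $\tilde T_i-\operatorname{tr}A_i$ is therefore a sum of Hutchinson errors, at most one from each level, and these are independent. We have $k_\ell\ge\kappa\max\{1,2^{-3\ell/2}/\epsilon^2\}$, and hence also $k_\ell\ge\kappa2^{-3\ell/4}/\epsilon$. By Appendix A, the error is sub-exponential with
$$\nu^2\le\sum_\ell\frac{c_1^24^{1-\ell}}{k_\ell}\le\frac{14c_1^2\epsilon^2}\kappa,\qquad\beta\le\max_\ell\frac{c_22^{1-\ell}}{k_\ell}\le\frac{2c_2\epsilon}\kappa.$$
The tail bound there gives $(\epsilon,\delta)$-accuracy for large enough $C_0$.

Let $d_\ell$ be the number of indices of level $\ell$. Then $d_\ell\le2^\ell P$ and $\sum_\ell d_\ell=m$. By subadditivity, the cost is at most
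$$\sum_\ell Q(d_\ell,k_\ell)\le\kappa\Big(m+\sum_{\ell\ge0}2^\ell Q(P,j_\ell)\Big).\tag{6}$$
Theorem 1(a) bounds term $\ell$ of the last sum by
$$C\big(2^{-\ell/2}P^{0.81}\epsilon^{-2}+2^{-0.215\ell}P\epsilon^{-1.62}\big).$$
Summing over $\ell$ proves the first case.

For the other cases, suppose that $Q(P,j)\le\tau j$ for all $j\ge J$, where $J$ is an integer, and that $\epsilon^{-2}\ge P^3J$. Levels with $2^\ell\le P^2$ have $j_\ell\ge J$, so they contribute $O(\tau/\epsilon^2)$ to the last sum in (6). By the trivial bound $Q(P,j)\le Pj$, the other levels contribute at most
$$\frac P{\epsilon^2}\sum_{2^\ell>P^2}2^{-\ell/2}\le\frac4{\epsilon^2}.$$
Take $(\tau,J)$ from parts (b), (c) and (d) of Theorem 1 in turn. For the last case, note that $P^3\le4^P$. ∎

### 2.3 Lower bounds and the value of delay

Given integers $d,R\ge1$ and matrices with $\|B_h\|_F\le1$, define the **excursion sequence** of length $2dR$ by
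$$A_{2R(h-1)+i}=\Big(1-\frac{|i-R|}R\Big)B_h\qquad(h\in[d],\ i\in[2R]).$$
It travels from $0$ to each $B_h$ and back, with $\alpha_i=1/R$ and $\sum_i\alpha_i=2d$. Let
$$\Lambda=\frac{1-2\delta}{18\epsilon^2}\ln\frac{1-\delta}\delta=\Theta\Big(\frac{\log(1/\delta)}{\epsilon^2}\Big).$$

**Theorem 3 (Necessity of Each Resource).** *Fix $d$ and $R$. Suppose an adaptive algorithm makes at most $T$ queries and is $(\epsilon,\delta)$-accurate on all symmetric excursion sequences, in every dimension $n$.*

- *(i) If its delay is at most $R$, then $T\ge d\Lambda$.*
- *(ii) If its queries have width at most $w$, then $T\ge d\Lambda/\min\{w,d\}$.*
- *(iii) If it is also accurate on nonsymmetric excursion sequences, then $T\ge d\Lambda$.*
- *(iv) If a query returns only the scalar $x^\top(\sum_ic_iA_i)x$, then $T\ge d\Lambda$.*

Parts (ii)–(iv) allow offline algorithms. Part (ii) implies $T\ge\Lambda$ at any width, which matches the last case of Theorem 2. Part (iv) shows that no method that calls Hutchinson's estimator as a black box can obtain our saving.

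*Proof.* Let $G_1,\dots,G_d$ be independent $n\times n$ standard Gaussian matrices. Put $W_h=G_h$ in (iii), and $W_h=(G_h+G_h^\top)/2$ otherwise. Under $\mathbb P_0$, let $B_h=W_h/(2n)$ for all $h$. Under $\mathbb P_h$, change only $B_h$, to $(W_h+6\epsilon I)/(2n)$. This raises its trace by $3\epsilon$. On inputs that violate the norm bound, we stop the algorithm before it would break any of its stated limits.

With probability tending to one as $n\to\infty$, all $\|B_h\|_F\le1$ and all $|\operatorname{tr}W_h|/(2n)<\epsilon/2$. So the event $\tilde T_{(2h-1)R}>3\epsilon/2$ has probability at most $\delta+o(1)$ under $\mathbb P_0$ and at least $1-\delta-o(1)$ under $\mathbb P_h$. Let $K_h=\mathrm{KL}(\mathbb P_0\|\mathbb P_h)$ for the transcript up to the output of this estimate. Data processing gives
$$K_h\ge18\epsilon^2\Lambda-o(1).\tag{7}$$

**(i) and (ii).** Say that a query *touches* $h$ if it involves an $A_i$ in whose definition $B_h$ has a nonzero coefficient. Let $T_h$ count the queries that touch $h$ before $\tilde T_{(2h-1)R}$ is output.

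To bound $K_h$, reveal all the other matrices. A query touching $h$ can then be simulated by at most one product $(W_h+\mu I)x$, where $\mu\in\{0,6\epsilon\}$ and $x$ is a unit vector orthogonal to the earlier such vectors. The components of the answer along those earlier vectors are already determined by symmetry. By rotation invariance, the component along $x$ is conditionally $N(\mu,1)$, and the remaining components are independent $N(0,1/2)$ variables. The chain rule gives $K_h\le18\epsilon^2\,\mathbb E_0T_h$.

In (i), a query counted by $T_h$ involves only indices up to $2hR$, so it touches no $h'>h$. Thus $\sum_hT_h\le T$. In (ii), $\sum_hT_h\le\min\{w,d\}\,T$. Sum (7) over $h$ and let $n\to\infty$.

**(iii).** Every query is a product of $[B_1\ \cdots\ B_d]$ with a vector in $\mathbb R^{nd}$. Allow arbitrary such vectors $u_t$, which we may take to be orthonormal, and write $u_t^{(h)}$ for block $h$. Conditionally on the past, $2n$ times the answer is $N(0,I)$ under $\mathbb P_0$ and $N(6\epsilon u_t^{(h)},I)$ under $\mathbb P_h$. Hence
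$$\sum_hK_h\le18\epsilon^2\,\mathbb E_0\sum_t\sum_h\|u_t^{(h)}\|^2\le18\epsilon^2T.\tag{8}$$
Combine this with (7).

**(iv).** Since $x^\top W_hx=x^\top G_hx$, each scalar query can be simulated by one query to the nonsymmetric instance of (iii). So (8) holds here too. ∎

**Corollary 4 (Optimal Delay–Cost Trade-off).** *Let all step sizes be bounded by $\alpha\le1$, and let $D$ be an integer with $1/\alpha\le D\le m/2$. If $1/\epsilon\ge\max\{\sqrt D,4^{D\alpha+2}\}$, the optimal worst-case cost with delay $D$ on symmetric sequences is*
$$\Theta\Big(\frac m{D\epsilon^2}\log\frac1\delta\Big).$$
*On general sequences, it is $\Omega(\frac{m\alpha}{\epsilon^2}\log\frac1\delta)$ whatever the delay.*

*Proof.* Run Algorithm 1 separately on blocks of $D$ consecutive matrices. Each block, preceded by zero, has path length at most $1+D\alpha$. The last case of Theorem 2, with $P=\lfloor D\alpha\rfloor+2$, gives cost $O(\epsilon^{-2}\log\frac1\delta)$ per block.

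For the lower bounds, use Theorem 3(i) with $R=D$ and Theorem 3(iii) with $R=\lceil1/\alpha\rceil$. In both cases take $d=\lfloor m/(2R)\rfloor$ and pad the sequence with zeros. ∎

## 3 Application: Estimation with ordinary matrix-vector products

We now give two settings in which the necessary linear combinations are available through ordinary MVPs.

### 3.1 Trajectories in a linear family

Suppose $A_i=A(\theta_i)$, where $A(\theta)=\sum_{h=1}^d\theta^{(h)}B_h$ and $d\ge2$. The symmetric matrices $B_h$ are unknown. At time $i$ we observe $\theta_i$, which we do not control, and can query only $A_i$. The scheme in (3) works with almost any interpolation points, so the trajectory itself can supply them.

**Corollary 5 (One Product per Step).** *Let $k=\binom{d+j-1}j$ and $m_0=(1+\frac{d-1}{j+1})k$. For Lebesgue-almost every $(\theta_1,\dots,\theta_{m_0})$, one MVP with the current matrix at each of the first $m_0$ steps determines $H_k(A(\theta))$ for every $\theta\in\mathbb R^d$.*

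*Proof.* At each time $u\le k$, query $A_ug_u$ with a fresh probe. Let $x$ be the form of degree $j$ with $x(\theta_u)=g_u$ for $u\le k$. At times $k<i\le m_0$, query $A_ix(\theta_i)$. These are the queries of (3) with $z_i=\theta_i$. They determine every $H_k(B_h)$, and $H_k$ is linear. ∎

Take the least $j\ge d-1$ for which $k\ge C_0\epsilon^{-2}\log\frac2\delta$. Then $m_0=O(4^d+\epsilon^{-2}\log\frac1\delta)$. After these steps, each past or future matrix of norm at most one has an $(\epsilon,\delta)$-accurate estimate at no further cost. For a nonsymmetric family, estimating every member requires $\Omega(d\epsilon^{-2}\log\frac1\delta)$ products, by Theorem 3(iii).

### 3.2 Gradients of traces

Now let $A(\theta)$ be any symmetric matrix function that is differentiable at $\theta\in\mathbb R^d$. Suppose we can compute its products with vectors but cannot differentiate through that computation. Coordinatewise finite differences for $\nabla H_k(A(\theta))$ use $(d+1)k$ products.

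**Corollary 6 (Black-Box Trace Gradients).** *There is a finite-difference formula with $2Q(d,k)$ ordinary MVPs that converges to $\nabla H_k(A(\theta))$ as its step tends to zero. For fixed $d$, this is at most $(2+o(1))k$ products as $k\to\infty$.*

*Proof.* Apply a $(d,k)$-scheme to the matrices $B_h=\partial_hA(\theta)$. Replace each query $(\sum_hc_hB_h)x$ by $(A(\theta+\tau c)x-A(\theta)x)/\tau$. As $\tau\to0$ the answers converge, and so does their fixed linear reconstruction. ∎

## 4 Conclusion

For symmetric matrices with flat-price access to linear combinations, the linear dependence on path length comes from the requirement to answer immediately. With hindsight and at high accuracy, the leading cost of a whole trajectory is that of one trace.

Our results count queries in exact arithmetic. The constants are not optimized, interpolation at clustered points can be ill-conditioned, and we make no claim about running time. When $1/\epsilon$ is only polynomial in $P$, a gap remains between Theorem 2 and our lower bounds. Lemma 2 converts better linear PIR schemes over $\mathbb R$ into better accuracy thresholds. It would therefore be useful to know whether the recent scheme of arXiv:2612.15483 has a real version that meets its hypothesis.

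## 5 AI Disclosure Statement

This paper, including its proofs, was written by an AI system. No numerical experiments were run.

## References

- N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290, 2025.
- P. Dharangutte and C. Musco. Dynamic trace estimation. *NeurIPS*, 2021.
- Z. Dvir and S. Gopi. 2-server PIR with subpolynomial communication. *Journal of the ACM*, 2016.
- P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1981.
- P. Gokhale, M. Khodak and S. Silwal. Dynamic estimation of slowly varying sequences. arXiv:2606.23655, 2026.
- D. Halikias, M. E. Hochstenbach and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
- E. Hallman. Faster stochastic trace estimation with a Chebyshev product identity. arXiv:2101.00325, 2021.
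- M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 1989.
- F. Matti, H. He, D. Kressner and H. Y. Lam. Stochastic trace estimation for parameter-dependent matrices applied to spectral density approximation. arXiv:2502.18626, 2025.
- A. J. Mayo and A. C. Antoulas. A framework for the solution of the generalized realization problem. *Linear Algebra and its Applications*, 2007.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.
- D. P. Woodruff and S. Yekhanin. A geometric approach to information-theoretic private information retrieval. *CCC*, 2005.
- D. P. Woodruff, F. Zhang and Q. Zhang. Optimal query complexities for dynamic trace estimation. *NeurIPS*, 2022.
- Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

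## Appendix A: Preliminaries on Hutchinson's estimator

A centered random variable $X$ is sub-exponential with parameters $(\nu^2,\beta)$ if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\nu^2/2}$ for $|\lambda|<1/\beta$. Theorem 2 uses three standard facts.

1. There are absolute constants $c_1,c_2$ such that $H_k(B)-\operatorname{tr}B$ is centered and sub-exponential with parameters $(c_1^2\|B\|_F^2/k,\ c_2\|B\|_F/k)$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013; see Dharangutte and Musco, 2021, Claim B.3).
2. A sum of independent variables with parameters $(\nu_i^2,\beta_i)$ has parameters $(\sum_i\nu_i^2,\ \max_i\beta_i)$.
3. A variable with parameters $(\nu^2,\beta)$ satisfies $\mathbb P[|X|\ge\epsilon]\le2\exp\big(-\min\{\epsilon^2/(2\nu^2),\ \epsilon/(2\beta)\}\big)$.
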